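# S-Subgradient Projection Methods with Nonconvex Level Sets in Hilbert Spaces: Weak Convergence for Two Constraints and a Counterexample for Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Chen, Postolache and Yao for the S-subgradient projection method is finite dimensional, and one of its assumptions forces both constraint sets to be convex. We replace that assumption by a compatibility condition at a single point, under which arbitrary closed sets can occur. In finite dimensions, the unchanged method converges to a solution for relaxations $\lambda_k\in[0,4]$ with $\sum\lambda_k(4-\lambda_k)=\infty$, and this divergence condition is necessary. In Hilbert spaces, it converges weakly if, in addition, the functions are bounded on bounded sets and $\limsup\lambda_k<4$. The limit is a solution if the functions are weakly lower semicontinuous or the linear operator has finite rank. With three constraints, weak convergence can fail. The same construction gives four closed convex sets with a common point for which an unrestricted product of metric projections does not converge weakly.

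**Keywords:** S-subgradient projection method; nonconvex split feasibility problem; weak convergence; unrestricted products of projections

**MSC:** 47J25; 47H09; 46C05; 90C26

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $u$ such that
$$u\in C\quad\text{and}\quad Au\in Q.\tag{1}$$
For closed convex sets, the basic method is Byrne's CQ algorithm [2]:
$$u_{k+1}=P_C\big(u_k-\rho_kA^*(I-P_Q)Au_k\big).\tag{2}$$
Yang [3] treated level sets $C=\{c\le\xi\}$ and $Q=\{q\le\xi\}$ of convex functions by projecting onto half-spaces. López et al. [4] gave a stepsize that does not involve $\|A\|$, with relaxations satisfying $\inf\lambda_k(4-\lambda_k)>0$.

To admit nonconvex functions, Guo [5] introduced S-subgradients, which depend on auxiliary sets $U\subseteq H_1$ and $V\subseteq H_2$. Chen, Postolache and Yao [6] studied the resulting method, whose explicit form is
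$$v_k=u_k-\frac{\lambda_k}{2}\,\frac{(q(Au_k)-\xi)_+}{\|A^*\varphi_k\|^2}A^*\varphi_k,\qquad u_{k+1}=v_k-\frac{(c(v_k)-\xi)_+}{\|\phi_k\|^2}\phi_k.\tag{3}$$
Here $\varphi_k$ and $\phi_k$ are S-subgradients of $q$ at $Au_k$ and of $c$ at $v_k$. Their Theorem 1 gives convergence to a solution of a consistent finite dimensional problem when $\inf\lambda_k(2-\lambda_k)>0$ and
$$U,V\text{ are closed and convex},\qquad C\subseteq U,\qquad Q\subseteq V.\tag{4}$$
They asked whether the theorem extends to infinite dimensions.

Condition (4) makes $C$ and $Q$ convex, even if $c$ and $q$ are not (Lemma 1 below). The sets are also convex in the Hilbert space theories for cutters [7] and zero-convex functions [8], and in the quasiconvex setting [9]. For nonconvex sets, the methods of [10,11] use exact projections and in general reach stationary points.

In this paper, (4) is replaced by a condition at one point. It suffices that some solution $w$ satisfy $w\in U$ and $Aw\in V$. The problem then contains a consistent convex subproblem, but the limit of (3) need not solve that subproblem, and the iterates need not be Fejér monotone with respect to the solution set of (1). Theorem 1 nevertheless gives convergence to a solution in finite dimensions, under the exact condition on $\lambda_k\in[0,4]$. For functions bounded on bounded sets and $\limsup\lambda_k<4$, it gives weak convergence in all Hilbert spaces. The limit is a solution under weak lower semicontinuity, or when $A$ has finite rank.

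Without (4), a constraint can remain inactive for arbitrarily long periods, so (3) behaves like a product of projections taken in an unrestricted order. Such products converge weakly for finitely many closed subspaces, by Amemiya and Ando [12], and for three intersecting closed convex sets, by work of Bruck [13] and Dye and Reich [14]. The general convex case is recorded as open by Borodin and Kopecká [15]. Theorem 2 shows that weak convergence of the S-subgradient method can fail for three constraints. Corollary 1 gives a negative answer for metric projections onto four convex sets. We know of no earlier counterexample.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, $d_S$ is the distance to $S$, and $t_+=\max\{t,0\}$. The level $\xi\in\mathbb R$ is fixed. A fraction with zero numerator is read as zero.

**Definition 1** ([5,6]). Let $\emptyset\ne S\subseteq H$ and $r>0$. A vector $s$ is an *S-subgradient* of $f:H\to\mathbb R$ at $u$, written $s\in\partial_{S,r}f(u)$, if
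$$\langle v-u,s\rangle+f(u)+\frac r2d_S^2(u)\le f(v)+\frac r2d_S^2(v)\quad\text{for all }v\in H.$$
We call $f$ *S-subdifferentiable* with respect to $(S,r)$ if $\partial_{S,r}f(u)\neq\emptyset$ for every $u$.

**Definition 2** ([5,6]). Let $s(u)\in\partial_{S,r}f(u)$ be a selection that is nonzero wherever $f(u)>\xi$. The *S-subgradient projector* is
$$G(u)=u-\frac{(f(u)-\xi)_+}{\|s(u)\|^2}s(u).$$

**Lemma 1.** *Let $f$ be S-subdifferentiable with respect to $(S,r)$, and put $\hat f=f-\xi+\frac r2d_S^2$.*

*(a) The function $\hat f$ is convex and weakly lower semicontinuous, and $\partial_{S,r}f=\partial\hat f$.*

*(b) We have $\{\hat f\le0\}\subseteq\{f\le\xi\}$. If $\{f\le\xi\}\subseteq S$, then equality holds, so $\{f\le\xi\}$ is convex.*

*(c) If $f$ is bounded on bounded sets, then $\hat f$ and $f$ are Lipschitz on bounded sets. This is always the case when $\dim H<\infty$.*

**Proof.** By Definition 1, $\hat f$ is the supremum of its continuous affine minorants, and (a) follows. For (b), note that $\hat f\ge f-\xi$, with equality on $S$. For (c), a convex function that is bounded on bounded sets is Lipschitz on them [16, Proposition 7.8], and so is $d_S^2$. In finite dimensions, every real-valued convex function is continuous. □

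**Lemma 2** (Opial's lemma, see [17]). *Let $\emptyset\ne D\subseteq H$. If $\|x_k-z\|$ converges for every $z\in D$, and all weak cluster points of $\{x_k\}$ lie in $D$, then $\{x_k\}$ converges weakly.*

In the rest of this section, $g_1,\dots,g_N:H\to\mathbb R$ are convex and Lipschitz on bounded sets, and $K=\bigcap_i\{g_i\le0\}$ is nonempty. In particular, $0\notin\partial g_i(x)$ when $g_i(x)>0$.

**Definition 3.** A *relaxation sequence* is a sequence satisfying
$$x_{k+1}=x_k-\mu_k\frac{g_{i_k}(x_k)_+}{\|s_k\|^2}s_k,\qquad s_k\in\partial g_{i_k}(x_k),\quad\mu_k\in[0,2].$$
We call $i_k$ the *type* of step $k$. The order of the types is arbitrary.

**Lemma 3.** *A relaxation sequence has the following properties.*

*(a) If $g_{i_k}(z)\le0$, then*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\mu_k(2-\mu_k)\frac{g_{i_k}(x_k)_+^2}{\|s_k\|^2}.\tag{5}$$
*Hence $\{x_k\}$ is bounded, and $\|x_k-z\|$ converges for every $z\in K$.*

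*(b) For each $\delta>0$, the steps with $(2-\mu_k)g_{i_k}(x_k)\ge\delta$ have finite total length.*

*(c) If $\sup\mu_k<2$, then $x_{k+1}-x_k\to0$.*

**Proof.** Expand the square and use $\langle s_k,x_k-z\rangle\ge g_{i_k}(x_k)$ to get (5). Taking $z\in K$ shows that the last terms in (5) are summable, which gives (c). Let $\Lambda$ bound all $\|s_k\|$. For a step as in (b), the last term in (5) is at least $\delta\|x_{k+1}-x_k\|/\Lambda$. □

The next lemma adapts a classical finite dimensional argument [18,19].

**Lemma 4.** *Let $y$ be a norm cluster point of a relaxation sequence. Suppose that, for each $i$ with $g_i(y)>0$, the steps of type $i$ starting in some neighborhood of $y$ have $\mu_k\le1$. Then $x_k\to y$.*

**Proof.** Put $I=\{i:g_i(y)>0\}$. Choose $\rho,\delta>0$ such that steps with $i_k\in I$ and $\|x_k-y\|<\rho$ have $\mu_k\le1$ and $g_{i_k}(x_k)\ge\delta$. By Lemma 3(b), these steps have finite total length. By (5), steps with $i_k\notin I$ do not increase the distance to $y$.

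Given $\varepsilon\in(0,\rho/2)$, take $k$ such that $\|x_k-y\|<\varepsilon$ and the remaining steps of the first kind have total length less than $\varepsilon$. Induction gives $\|x_l-y\|<2\varepsilon$ for all $l\ge k$. □

For two functions, no compactness is needed. The following is a subgradient counterpart of the three-set theorem in [13,14].

**Lemma 5.** *If $N=2$ and $\sup\mu_k<2$, then the relaxation sequence converges weakly.*

**Proof.** Call step $k$ *$\delta$-deep* if $g_{i_k}(x_k)\ge\delta$. For each $\delta>0$, such steps have finite total length. Let $\Lambda$ be a Lipschitz constant of $g_1,g_2$ on a ball containing the sequence, and put $m_k=\min\{g_1(x_k),g_2(x_k)\}$.

Suppose that $m_k\ge2\delta>0$ infinitely often. Take such a $k$ for which the remaining $\delta$-deep steps have total length less than $\delta/\Lambda$. By induction, $m_l\ge\delta$ for all $l\ge k$. Thus all later steps are $\delta$-deep, and the sequence converges in norm. We may therefore assume that
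$$\limsup_k m_k\le0.\tag{6}$$

If all weak cluster points lie in $K$, Lemma 2 applies. Otherwise some subsequence satisfies $x_{k_j}\rightharpoonup y$ with, say, $g_2(y)>0$. Weak lower semicontinuity and (6) give $g_1(y)\le0$. We claim that
$$\liminf_k g_2(x_k)>0.\tag{7}$$

Assume that (7) fails. For each large $n$, choose $a_n\in\{k_j\}$, increasing with $n$, such that:

- $g_2(x_{a_n})\ge1/n$;
- $m_k<1/n$ for all $k\ge a_n$;
- the $(1/n)$-deep steps from index $a_n$ on have total length at most $1/n$.

Let $b_n$ be the largest index such that $g_2(x_k)\ge1/n$ for all $k\in[a_n,b_n]$. It is finite because (7) fails. Then $g_1(x_{b_n})<1/n$ and $g_2(x_{b_n+1})<1/n$. By Lemma 3(c), after passing to a subsequence, $x_{b_n}\rightharpoonup z\in K$.

Between $a_n$ and $b_n$, steps of type 1 do not increase the distance to $y$, and steps of type 2 are $(1/n)$-deep. Hence
$$\|x_{b_n}-y\|\le\|x_{a_n}-y\|+1/n.\tag{8}$$
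Put $\rho=\lim\|x_k-z\|$. Expanding around $z$, we obtain
$$\|x_{b_n}-y\|^2\to\rho^2+\|y-z\|^2,\qquad\|x_{a_n}-y\|^2\to\rho^2-\|y-z\|^2.$$
Now (8) forces $y=z$, contrary to $g_2(y)>0$. This proves (7).

By (7), the steps of type 2 have finite total length. Thus $\|x_k-z\|$ converges for every $z\in D=\{g_1\le0\}$. By (6) and (7), all weak cluster points lie in $D$. Lemma 2 completes the proof. □

## 3. Nonconvex Split Feasibility Problem

Consider (1) with $C=\{c\le\xi\}$ and $Q=\{q\le\xi\}$. We assume the following.

**(A1)** The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are bounded on bounded sets, and are S-subdifferentiable with respect to $(U,r_c)$ and $(V,r_q)$, respectively.

**(A2)** There is $w\in H_1$ such that
$$c(w)+\frac{r_c}2d_U^2(w)\le\xi,\qquad q(Aw)+\frac{r_q}2d_V^2(Aw)\le\xi.$$

The sets $U,V$ need not be convex or contain $C,Q$. The hypotheses of [6] imply (A1) and (A2), with any solution as $w$. In contrast with Lemma 1(b), the new assumptions do not restrict the shape of the sets.

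**Proposition 1.** *Any closed sets $C,Q$ for which (1) is consistent have a representation satisfying (A1) and (A2).*

**Proof.** Let $w$ solve (1). Take $U=\{w\}$, $r_c=2$ and
$$c(u)=\xi+\sup_{z\in H_1}\big(\min\{1,d_C(z)\}^2-\|u-z\|^2\big).$$
Then $\xi\le c\le\xi+1$, and $c(u)=\xi$ exactly when $u\in C$. The function $c+\|\cdot-w\|^2$ is a supremum of affine functions and is bounded on bounded sets. It is therefore convex, continuous and everywhere subdifferentiable. Define $q$ in the same way, with $V=\{Aw\}$. □

We run (3) from any $u_1\in H_1$, with arbitrary choices $\varphi_k\in\partial_{V,r_q}q(Au_k)$ and $\phi_k\in\partial_{U,r_c}c(v_k)$. To see that this is algorithm (16) of [6], let
$$Q_k=\{v:q(Au_k)+\langle\varphi_k,v-Au_k\rangle\le\xi\},\qquad F_k(u)=\tfrac12d_{Q_k}^2(Au).$$
The formula for the projection onto a half-space gives $v_k=u_k-\lambda_kF_k(u_k)\nabla F_k(u_k)/\|\nabla F_k(u_k)\|^2$.

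**Theorem 1.** *Assume (A1) and (A2). Let $\lambda_k\in[0,4]$ and $\sum_k\lambda_k(4-\lambda_k)=\infty$. Then (3) is well defined, and the following hold.*

*(i) If $\dim H_1<\infty$, then $\{u_k\}$ converges to a solution of (1).*

*(ii) If $\limsup\lambda_k<4$, then, in arbitrary Hilbert spaces, $\{u_k\}$ converges weakly to a point $\tilde u$.*

*(iii) The point $\tilde u$ in (ii) solves (1) if $c$ and $q\circ A$ are weakly sequentially lower semicontinuous, or if $A$ has finite rank.*

**Proof.** Put
$$g_1=c-\xi+\frac{r_c}2d_U^2,\qquad g_2=\Big(q-\xi+\frac{r_q}2d_V^2\Big)\circ A.$$
By Lemma 1, these functions are convex and Lipschitz on bounded sets, with $\phi_k\in\partial g_1(v_k)$ and $A^*\varphi_k\in\partial g_2(u_k)$. By (A2), $w\in K$. If a numerator in (3) is positive, then so is the corresponding $g_i$, and the denominator is nonzero.

The sequence $u_1,v_1,u_2,v_2,\dots$ is a relaxation sequence, with parameters
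$$\frac{\lambda_k}2\,\frac{(q(Au_k)-\xi)_+}{g_2(u_k)}\le\frac{\lambda_k}2\qquad\text{and}\qquad\frac{(c(v_k)-\xi)_+}{g_1(v_k)}\le1.\tag{9}$$
Set $a_k=(q(Au_k)-\xi)_+/\|A^*\varphi_k\|$ and $b_k=(c(v_k)-\xi)_+/\|\phi_k\|$. From (5) and (9),
$$\|u_{k+1}-w\|^2\le\|u_k-w\|^2-\tfrac14\lambda_k(4-\lambda_k)a_k^2-b_k^2.$$
Thus $b_k\to0$, and $a_{k_j}\to0$ along some subsequence. The subgradients are bounded and $\|u_k-v_k\|\le2a_k$, so
$$u_{k_j}-v_{k_j}\to0,\qquad\limsup_jc(v_{k_j})\le\xi,\qquad\limsup_jq(Au_{k_j})\le\xi.\tag{10}$$

(i) Let $y$ be a cluster point of $\{u_{k_j}\}$. By (10), $y$ solves (1). If $g_2(y)>0$, then $(q(Au)-\xi)_+/g_2(u)\to0$ as $u\to y$. The first parameter in (9) is then at most one whenever $u_k$ is near $y$. The second is always at most one. Lemma 4 gives $u_k\to y$.

(ii) Discard finitely many steps and apply Lemma 5. Both $u_k$ and $v_k$ converge weakly to the same point $\tilde u$.

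(iii) Under weak lower semicontinuity, the assertion follows from (10).

Suppose that $A$ has finite rank. Then $Au_k\to A\tilde u$ in norm, so $A\tilde u\in Q$ by (10). If $g_1(\tilde u)\le0$, then $\tilde u\in C$ by Lemma 1(b).

If $g_1(\tilde u)>0$, then $\liminf g_1(v_k)>0$, and Lemma 3(b) gives $\sum\|u_{k+1}-v_k\|<\infty$. The other steps lie in the finite dimensional space $E=\operatorname{ran}A^*$. Hence the component of $v_k$ in $E^\perp$ converges in norm. The component in $E$ converges weakly, and therefore also in norm. Thus $v_k\to\tilde u$, and (10) gives $\tilde u\in C$. □

**Remark 1.** Part (i) contains Theorem 1 of [6]. Parts (ii) and (iii) answer the first question of [6] under boundedness and semicontinuity assumptions that are automatic in finite dimensions. Remark 4 shows that (iii) fails without some additional hypothesis, and that the convergence in (ii) need not be strong.

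**Remark 2.** The divergence condition is necessary in (i). Suppose that $\sum\lambda_k(4-\lambda_k)<\infty$, and choose $k_0$ such that $\lambda_k\ne2$ for $k\ge k_0$. Then $\prod_{k\ge k_0}|1-\lambda_k/2|>0$.

On $\mathbb R$, take $A=I$, $U=V=\mathbb R$, $c\equiv\xi$ and $q(v)=\xi+\max\{|v|,|v|^3\}$. Use the subgradients $\pm1$ at $\pm1$. Step $k$ multiplies $u_k$ by $1-\lambda_k/6\ge1/3$ if $|u_k|>1$, and by $1-\lambda_k/2$ otherwise. If $u_1>3^{k_0}$, no iterate is zero, and the product above prevents convergence to the only solution, $0$.

**Remark 3.** Consistency alone cannot replace (A2). On $\mathbb R$, take $q\equiv\xi$, $V=\mathbb R$, $c(u)=\xi+1-u^2$, $U=\{0\}$ and $r_c=4$. The solution set is $\{|u|\ge1\}$. For $0<|u_k|<1$ we have $u_{k+1}=(3u_k^2-1)/(2u_k)$, and this map has the cycle $\pm1/\sqrt5$.

## 4. More Than Two Constraints

Let $c_1,\dots,c_N:H\to\mathbb R$ be bounded on bounded sets, and let $c_i$ be S-subdifferentiable with respect to $(U_i,r_i)$. Assume that some $w\in\bigcap_iU_i$ satisfies $c_i(w)\le\xi$ for all $i$. We call such data *compatible*. With $G_i$ denoting the S-subgradient projectors, consider
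$$u_{k+1}=G_N\cdots G_1(u_k).\tag{11}$$
For $N=2$, this is (3) with $A=I$ and $\lambda_k=2$.

**Theorem 2.** *Method (11) converges weakly for all compatible data and all starting points if and only if $N\le2$ or $\dim H<\infty$. In finite dimensions, the limit satisfies all the constraints. If $N\ge3$ and $\dim H=\infty$, there is a counterexample in which all $U_i$ are closed and convex.*

**Corollary 1.** *Every infinite dimensional real Hilbert space contains four closed convex sets $K_0,\dots,K_3$ with a common point, and a sequence $y_{n+1}=P_{K_{j_n}}y_n$, using each set infinitely often, that does not converge weakly.*

The construction uses Hundal's idea [20] of following a curve that tends weakly to zero while losing little norm. The additional task is to traverse the beginning of that curve infinitely often. We first describe which sequences can be produced by convex functions.

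**Definition 4.** Let $\{x_k\}\subseteq H$ satisfy $x_{k+1}\ne x_k$, and give $x_k$ a *color* $i_k\in\{1,2,3\}$. Put
$$\ell_k(x)=\langle x_k-x_{k+1},x-x_{k+1}\rangle.$$
The sequence is *admissible* if $\ell_k(0)\le0$ for all $k$, and
$$\ell_k(x_l)\le0,\quad\ell_k(x_{l+1})\le0\qquad\text{whenever }l>k\text{ and }i_l=i_k.$$

The condition $\ell_k(0)\le0$ gives $\|x_{k+1}\|^2\le\|x_k\|^2-\|x_{k+1}-x_k\|^2$. Thus an admissible sequence is bounded, and its steps tend to zero.

**Lemma 6.** *Let $\{x_k\}$ be admissible. Choose $\varepsilon_1,\varepsilon_2,\ldots\in(0,1]$ successively, so small that*
$$\varepsilon_l\ell_l(x_k)\le\tfrac12\varepsilon_k\ell_k(x_k)\qquad(k<l).\tag{12}$$
*Then the functions $g_i=\max\{0,\sup_{i_k=i}\varepsilon_k\ell_k\}$ are convex and Lipschitz, with $g_i(0)=0$. The function $g_{i_k}$ is positive and differentiable at $x_k$, and*
$$x_{k+1}=x_k-\frac{g_{i_k}(x_k)}{\|\nabla g_{i_k}(x_k)\|^2}\nabla g_{i_k}(x_k).$$

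**Proof.** The choice is possible because $\ell_k(x_k)=\|x_k-x_{k+1}\|^2>0$. The affine functions $\varepsilon_k\ell_k$ are uniformly Lipschitz and nonpositive at $0$. At $x_k$, the earlier ones of color $i_k$ are nonpositive, and the later ones satisfy (12). Hence $g_{i_k}=\varepsilon_k\ell_k$ near $x_k$, and the formula follows. □

**Lemma 7.** *If $\dim H=\infty$, there is an admissible sequence $\{x_k\}$, using each color infinitely often, with the following properties.*

*(a) For some $\gamma\ne0$, the sequence $\langle x_k,\gamma\rangle$ takes each of the values $0$ and $\|\gamma\|^2$ infinitely often.*

*(b) Let $U_i$ be the closed convex hull of $0$ and the points of color $i$. For every $k$, with $i=i_k$ and $\inf\emptyset=\infty$,*
$$\inf\{d_{U_i}(x_l):i_l\ne i,\ \ell_k(x_l)>0\}>0.$$

**Proof.** Fix mutually orthogonal, closed, separable, infinite dimensional subspaces $E_0,E_1,E_2,E_3$ of $H$.

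A *zigzag* from $p$, with *generators* $\beta^1,\beta^2,\beta^3$ and frequency $n$, is the polygonal path whose edge vectors are $\beta^1/n,\beta^2/n,\beta^3/n$, repeated $n$ times. The generator $\beta^i$ and its edges have color $i$. The path ends at $p'=p+\beta^1+\beta^2+\beta^3$. It stays within distance $\sum_i\|\beta^i\|/n$ of the segment $[p,p']$. We identify a vector $\beta$ with the functional $\langle\beta,\cdot\rangle$.

*Step 1. An infinite path.* Choose unit vectors $e(t)\in E_0$ such that
$$\langle e(s),e(t)\rangle=\exp(-(s-t)^2),\qquad e(t)\rightharpoonup0\quad(t\to\infty).$$
The normalized translates of $\exp(-2x^2)$ in $L^2(\mathbb R)$ have these properties. Put
$$t_j=\sum_{l<j}\frac1l,\qquad\gamma_j=\exp\Big(-2\sum_{l\ge j}l^{-2}\Big)e(t_j),\qquad b_j=\gamma_{j+1}-(1+j^{-2})\gamma_j.$$
Then $\|\gamma_j\|\le1$, $\|b_j\|\le3$ and $\gamma_j\rightharpoonup0$. For $l\ge j$ we have $\langle\gamma_{j+1},\gamma_l\rangle\ge\exp(j^{-2})\langle\gamma_j,\gamma_l\rangle$. Therefore
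$$\langle\gamma_j,\gamma_l\rangle>0,\qquad\langle b_j,\gamma_l\rangle>0\qquad(l\ge j).\tag{13}$$

We choose $a_j,a_j'\in E_1$ and integers $n_j$ recursively. First take $a_j,a_j'$ such that $a_1,a_1',\dots,a_j,a_j'$ are linearly independent and
$$\langle a_j,a_l\rangle=\langle a_j',a_l'\rangle=0,\qquad\langle a_j',a_l\rangle=-\langle a_j,a_l'\rangle=6n_l\qquad(l<j).\tag{14}$$
To do so, solve (14) in the span of the earlier, independent vectors, and add new orthogonal directions. Put
$$o_j^1=a_j,\qquad o_j^2=a_j'-a_j,\qquad o_j^3=-a_j'.$$
Let $Z_j$ be the zigzag from $\gamma_j$ to $\gamma_{j+1}$ with frequency $n_j$ and generators
$$\beta_j^1=\frac{\gamma_j}{2j^2}+o_j^1,\qquad\beta_j^2=b_j+o_j^2,\qquad\beta_j^3=\frac{\gamma_j}{2j^2}+o_j^3.$$
The segment $[\gamma_j,\gamma_{j+1}]$ lies in $E_0$. By (13), we can take $n_j$ so large that $Z_j$ lies within $1/j$ of this segment and
$$\langle\gamma_1,y\rangle>0,\quad\langle\beta_l^i,y\rangle>0,\quad|\langle o_l^i,y\rangle|\le1/j\qquad(y\in Z_j,\ l\le j,\ i=1,2,3).\tag{15}$$

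The *trunk* consists of the edge $[0,\gamma_1]$, followed by $Z_1,Z_2,\dots$. The first edge has color 1, generator $\gamma_1$ and frequency 1. The trunk lies in the ball of radius 2 and tends weakly to zero.

Let $y$ lie on an edge of color $i$ in $Z_l$, and let $j>l$. The $E_1$-component of $n_ly$ lies in $[0,a_l]$, $[a_l,a_l']$ or $[a_l',0]$, according as $i=1,2$ or $3$. By (14),
$$\langle o_j^i,y\rangle=0\quad(i=1,3),\qquad\langle o_j^i,y\rangle=6\quad(i=2).\tag{16}$$
The $E_0$-component of $y$ is a nonnegative combination of $\gamma_l$ and $b_l$, so $\langle\gamma_j,y\rangle\ge0$. Also $|\langle b_j,y\rangle|\le6$. Hence $\langle\beta_j^i,y\rangle\ge0$. Together with (13) and (15), this proves:

**(T)** Every trunk generator is nonnegative on every trunk edge of the same color, whether earlier or later.

*Step 2. Finite paths leaving the trunk.* Let $\{\omega_\nu\}$ be orthonormal in $E_2$. We construct paths $\Pi_1,\Pi_2,\dots$ successively. The path $\Pi_\nu$ depends on positive integers $M,L,J,n$ and has *tolerance* $\delta_\nu=2/L^2$. Put
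$$p_l=\cos\Big(\frac{l\pi}{2L}\Big)\gamma_M+\sin\Big(\frac{l\pi}{2L}\Big)\|\gamma_M\|\omega_\nu,\qquad0\le l\le L.$$
The path follows the trunk from $0$ to $\gamma_M=p_0$. It then follows a *branch* made of the zigzags from $p_l$ to $p_{l+1}$, for $0\le l<L$, with frequency $n$ and generators
$$o_J^1,\qquad o_J^2+p_{l+1}-p_l,\qquad o_J^3.$$
The integers are chosen in the following order.

1. Take $M$ such that $|\langle\beta,\gamma_M\rangle|<\delta_{\nu'}$ for every generator $\beta$ of every earlier path $\Pi_{\nu'}$. These generators are orthogonal to $\omega_\nu$, so they exceed $-\delta_{\nu'}$ on the polygon $p_0p_1\cdots p_L$.

2. Take $L=2^\nu M$.

3. Take $J$ such that $1/J+|\langle\gamma_M,y\rangle|\le\delta_\nu$ on $\bigcup_{j\ge J}Z_j$. On the trunk, $|\langle p_{l+1}-p_l,y\rangle|\le|\langle\gamma_M,y\rangle|\le2$. Use (16) on $Z_j$ for $j<J$, use (15) for $j\ge J$, and note that $o_J^1$ vanishes on the first edge. It follows that every branch generator is at least $-\delta_\nu$ on every trunk edge of its color.

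4. By (13), the trunk generators of $\Pi_\nu$ are nonnegative on the polygon $p_0\cdots p_L$. The generators of the zigzag starting at $p_l$ are at least $-(1-\cos\frac\pi{2L})>-\delta_\nu$ on $p_l\cdots p_L$. Take $n$ so large that the strict lower bounds $-\delta_\nu$ here, and $-\delta_{\nu'}$ in item 1, remain valid on the corresponding branch zigzags. Require also that the branch lie in the ball of radius 2.

These choices and (T) show that the generator of an edge of $\Pi_\nu$ is at least $-\delta_\nu$ on that edge. The same bound holds on every later edge of the same color, in $\Pi_\nu$ or in a later path.

List the edges of $\Pi_1,\Pi_2,\dots$ consecutively as $[y_m,y_m']$, and put $d_m=y_m'-y_m$. For an edge of $\Pi_\nu$ with frequency $n$, put $\kappa_m=\delta_\nu/n$. Then
$$\langle d_m,y\rangle\ge-\kappa_m\quad\text{for }y\in[y_l,y_l'],\text{ if }l\ge m\text{ and edges }l,m\text{ have the same color}.\tag{17}$$
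The sum of the $\kappa_m$ over $\Pi_\nu$ is at most $3(M+L)\delta_\nu\le12/L$. Hence $\sum_m\kappa_m\le12$.

Every $d_m$ has nonnegative $\omega_\nu$-coordinates. Moreover, $y_{m+1}=y_m'$, except at the end of a path $\Pi_\nu$. There $y_m'$ is a positive multiple of $\omega_\nu$, and $y_{m+1}=0$.

*Step 3. A reserve vector.* We add an orthogonal component that pays for the growth of the norm along each path. The endpoint of each path then replenishes it.

Let $\zeta_0,\zeta_1,\dots$ be orthonormal in $E_3$. Put $z_1=7\zeta_0$ and
$$\eta_m=\|y_m'\|^2-\|y_m\|^2+3\kappa_m.$$
By (17), $\eta_m>0$. With $\theta_m=\eta_m/\|z_m\|^2$, define
$$f_m=\theta_mz_m+\sqrt{\theta_m(1-\theta_m)}\,\|z_m\|\zeta_m,\qquad z_m'=z_m-f_m,\qquad z_{m+1}=z_m'+y_m'-y_{m+1}.$$
We check by induction that
$$\|y_m\|^2+\|z_m\|^2=49-3\sum_{l<m}\kappa_l,\tag{18}$$
and that $z_m$ is a combination of $\zeta_0,\dots,\zeta_{m-1}$ and of the $\omega_\nu$ of completed paths, the latter with nonnegative coefficients.

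Indeed, (18) gives $\|z_m\|^2-\eta_m\ge49-36-4>0$, so $\theta_m\in(0,1)$. Direct computation gives $\|f_m\|^2=\eta_m$ and $f_m\perp z_m'$. Since $\Pi_\nu\subseteq E_0\oplus E_1\oplus\mathbb R\omega_\nu$, the vectors $z_m,f_m,z_m'$ are orthogonal to all points of all edges of index at least $m$. Both assertions follow for $m+1$.

Consider the rectangles
$$R_m=\{y_m+td_m+\sigma f_m+z_m':t,\sigma\in[0,1]\}=[y_m,y_m']+[z_m,z_m'].$$
Starting from $f_m\perp z_m'$, the recursion shows that $f_m\perp z_l,z_l'$ for all $l>m$. The signs of the $\omega_\nu$-coordinates give $\langle d_m,z_l\rangle\ge0$ and $\langle d_m,z_l'\rangle\ge0$. Thus, for $l>m$ and $x\in R_l$,
$$\langle f_m,x\rangle=0,\qquad\text{and}\qquad\langle d_m,x\rangle\ge-\kappa_m\ \text{ if edges }l,m\text{ have the same color}.\tag{19}$$

*Step 4. The sequence.* Fix $m$. For $0\le t\le1$, define $\sigma(t)>0$ by
$$\eta_m\sigma(t)^2=\|y_m'\|^2-\|y_m+td_m\|^2+\kappa_m\big(3-\tfrac52t\big).$$
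By (17), the right side has derivative at most $-\kappa_m/2$. It decreases from $\eta_m$ to $\kappa_m/2$. Hence $\sigma$ is smooth and decreasing, with $\sigma(0)=1$.

Along the curve $x(t)=y_m+td_m+\sigma(t)f_m+z_m'$, the derivative of $\|x(t)\|^2$ equals $-\frac52\kappa_m$. Take $\tau>0$ so small, with $1/\tau$ an integer, that
$$\langle x(t+\tau)-x(t),x(t+\tau)\rangle=-\tfrac54\kappa_m\tau+\tfrac12\|x(t+\tau)-x(t)\|^2\le-\tfrac98\kappa_m\tau\tag{20}$$
for $0\le t\le1-\tau$.

*Group $m$* consists of the points $x(0),x(\tau),\dots,x(1)$, all with the color of edge $m$. Let $\{x_k\}$ list the groups in order. The successor of $x(1)$ is
$$y_{m+1}+z_{m+1}=x(1)-\sigma(1)f_m\in R_m.$$

Suppose that $x_k$ is in group $m$ and is not its last point. By (19) and (20),
$$\ell_k\le-\kappa_m\tau/8\quad\text{at }0\text{ and on every }R_l\text{ with }l>m\text{ of the same color}.\tag{21}$$
If $x$ is a later point of group $m$, or the successor of its last point, then $x-x_{k+1}$ and $x_{k+1}-x_k$ are nonnegative combinations of the orthogonal vectors $d_m$ and $-f_m$. Hence $\ell_k(x)\le0$.

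If $x_k$ is the last point of group $m$, then $\ell_k=\sigma(1)\langle f_m,\cdot\rangle$. This function vanishes at $0$ and at all later points. Therefore $\{x_k\}$ is admissible.

The first two groups of each path begin at $z_m$ and $\gamma_1+z_{m+1}$. All reserve vectors are orthogonal to $E_0$, so (a) holds with $\gamma=\gamma_1$.

*Step 5. Separation.* Let $h_n$ be finite convex combinations of $0$ and points of color $i$. The functional $f_j$ is bounded on $\{x_k\}$, is positive on the finite group $j$, and vanishes on later groups. Induction on $m$ therefore gives:

**(W)** If $\langle f_j,h_n\rangle\to0$ for all $j\le m$, then the total weight of groups $1,\dots,m$ in $h_n$ tends to zero.

Let $x_l$ belong to a group $m$ whose color is not $i$. Suppose that $h_n\to x_l$. By (W), the weights of the groups before $m$ tend to zero, and group $m$ does not occur in $h_n$. Thus $\langle f_m,x_l\rangle=0$, which is false. Hence $d_{U_i}(x_l)>0$.

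Consequently, if (b) fails for some $k$, there are $l_n\to\infty$ and combinations $h_n$ such that
$$\ell_k(x_{l_n})>0,\qquad\|h_n-x_{l_n}\|\to0.$$
In particular, $x_k$ is not the last point of its group $m$. By (19) and (W), the weights of groups $1,\dots,m$ tend to zero. Now (21) gives $\limsup\ell_k(h_n)<0$, a contradiction. □

**Proof of Theorem 2.** As in (9), the individual steps of (11) form a relaxation sequence with parameters at most one. If $N\le2$, Lemma 5 gives weak convergence. If $\dim H<\infty$, Lemma 4 gives convergence. In that case the limit satisfies every constraint, because the violation at each step is at most a fixed multiple of the step length.

Now let $\dim H=\infty$. It suffices to treat $N=3$, since constant constraints can be added. Take $\{x_k\}$ and $U_i$ from Lemma 7. By Lemma 7(b) and boundedness, the numbers $\varepsilon_k$ in Lemma 6 can also be chosen to satisfy
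$$\varepsilon_k\ell_k(x_l)\le d_{U_{i_k}}^2(x_l)\qquad\text{whenever }i_l\ne i_k.$$
Put $c_i=\xi+g_i-d_{U_i}^2$ and $r_i=2$. These functions are Lipschitz on bounded sets, and $\partial_{U_i,2}c_i=\partial g_i$. The data are compatible, with $w=0$.

If $i\ne i_k$, then $c_i(x_k)\le\xi$, so $G_i(x_k)=x_k$. If $i=i_k$, then $x_k\in U_i$, and Lemma 6 gives $G_i(x_k)=x_{k+1}$.

Starting from $u_1=x_1$, each sweep of (11) therefore advances between one and three places along $\{x_k\}$. Since $x_{k+1}-x_k\to0$, weak convergence of $\{u_k\}$ would imply that of $\{x_k\}$. This contradicts Lemma 7(a). □

The next proof imitates each step by a long product of two projections. This device appears, for subspaces, in the work of Paszkiewicz [21] and of Kopecká and Müller [22].

**Proof of Corollary 1.** Write the space as $H\times\mathbb R$, and take $\{x_k\}\subseteq H$ from Lemma 7. Put $K_0=H\times\{0\}$ and $K_i=\operatorname{epi}g_i$ for $i=1,2,3$. Here $g_i$ is given by Lemma 6, with the $\varepsilon_k$ further restricted below. All four sets contain the origin. Regard $T_i=P_{K_0}P_{K_i}$ as a nonexpansive map on $H$.

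Suppose that $\varepsilon_k$ has been chosen. For $x\in[x_k,x_{k+1})$, the projection of $(x,0)$ onto the half-space $\operatorname{epi}(\varepsilon_k\ell_k)$ is $(x',\varepsilon_k\ell_k(x'))$, where
$$x'=x_{k+1}+\frac{x-x_{k+1}}{1+\varepsilon_k^2\|x_k-x_{k+1}\|^2}.$$
Choose $N_k\ge1$ such that $N_k$ applications of $x\mapsto x'$ bring $x_k$ within $2^{-k}$ of $x_{k+1}$. The function $\ell_k$ is positive at the finitely many points visited. Require every later $\varepsilon_l$ to satisfy $\varepsilon_l\ell_l\le\varepsilon_k\ell_k$ at these points. Each $\varepsilon_l$ is subject to only finitely many such conditions.

By admissibility, the earlier affine functions of color $i_k$ are nonpositive on $[x_k,x_{k+1}]$. Thus the half-space projections just computed lie in $K_{i_k}$. Since $K_{i_k}$ is contained in that half-space, they are also the projections onto $K_{i_k}$. Hence
$$\|T_{i_k}^{N_k}x_k-x_{k+1}\|\le2^{-k}.$$

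Choose $k_0$ with $2^{1-k_0}<\|\gamma\|/3$. Put $\tilde x_{k_0}=x_{k_0}$ and $\tilde x_{k+1}=T_{i_k}^{N_k}\tilde x_k$. Nonexpansiveness gives $\|\tilde x_k-x_k\|<\|\gamma\|/3$ for all $k\ge k_0$. By Lemma 7(a), $\langle\tilde x_k,\gamma\rangle$ does not converge. The points $(\tilde x_k,0)$ form a subsequence of an orbit that uses each of the four projections infinitely often. □

**Remark 4.** Lemma 6 also shows that the weak limit in Theorem 1(ii) can be infeasible. With $e(t)$ and $t_k$ as above, put $x_k=\exp(\sum_{j\ge k}j^{-2})e(t_k)$. Then $\langle x_{k+1}-x_k,x_l\rangle\ge0$ for $l>k$, with equality for $l=k+1$. So the sequence is admissible with one color.

Let $g_1$ be given by Lemma 6, and let $w\perp E_0$ be a unit vector. Take
$$A=I,\quad q=\xi+g_1,\quad V=H,\quad c=\xi+1-\|\cdot\|^2,\quad U=\{w\},\quad r_c=2,\quad\lambda_k=2.$$
Then (A1) and (A2) hold, and $C=\{\|u\|\ge1\}$. Starting from $x_1$, method (3) gives $u_k=x_k\rightharpoonup0\notin C$.

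## 5. Conclusions

The inclusions $C\subseteq U$ and $Q\subseteq V$ confine the S-subgradient projection method to convex sets, and they can be replaced by the one-point condition (A2). In finite dimensions, the method then converges to a solution under the exact condition on $\lambda_k\in[0,4]$. For functions bounded on bounded sets and $\limsup\lambda_k<4$, it converges weakly in Hilbert spaces, and its limit is feasible under either hypothesis of Theorem 1(iii). In infinite dimensions, weak convergence can fail with a third constraint. The same obstruction shows that the three-set theorem for unrestricted products of convex projections does not extend to four sets.
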